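\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Er}{\mathcal{E}_\rho}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Number of Gradient Evaluations\\ Needed for Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods such as SVRG solve batch policy evaluation with $d$ linear features without storing a $d\times d$ matrix, at the price of revisiting the data. We determine how many visits are necessary, with the exact constant. For $n$ transitions with Gaussian noise, and $n$ and $d$ growing proportionally, the smallest normalized squared error achievable with $\tau n$ data accesses is
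\[
\sum_{k\ge1}\rho^k\,\Prob(U_1+\dots+U_k>\tau).
\]
Here the $U_i$ are independent and uniform on $[0,1]$, and $\rho<1$ is an explicit parameter of the instance. The lower bound holds for every algorithm with $o(d^2)$ bits of memory, even one that chooses its accesses adaptively, sees each accessed transition in full, and has unlimited computing power. A cyclic mini-batch method attains the bound. On large datasets the optimal error is a staircase, whose order of magnitude drops only when a whole pass is completed. SVRG with averaged iterates follows this staircase up to a constant factor without knowing the model.
\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms repeatedly estimate the long-run reward of a fixed policy, a task called policy evaluation. With $d$ linear features and a dataset of $n$ transitions, the standard target is the least squares temporal difference (LSTD) solution \citep{lstd}. LSTD reads each transition once, but it maintains a $d\times d$ matrix. When that matrix is too large, one uses gradient methods, which keep a few vectors and return to the data many times.

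\citet{du} proved that SVRG \citep{svrg} converges linearly to the LSTD solution. Each of its epochs begins with a full pass over the data. \citet{peng} showed that these passes can be replaced by mini-batches, so that a moderate accuracy may cost less than one pass. Such upper bounds leave open the question that motivates them: how few gradient evaluations can reach a given accuracy?

The usual oracle lower bounds do not answer this question. Given the features of a state, one gradient of the saddle-point objective reveals the entire transition, so $n$ gradients determine the solution. A larger lower bound must restrict the algorithm. The natural restriction is limited memory, since this is the reason for using gradient methods in the first place. The bound must also allow random access to the data, which these methods rely on.

We answer the question for transitions with Gaussian noise, in the limit where $d\to\infty$ and the ratio $n/d$ is bounded but arbitrarily large. The contributions are the following.
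\begin{enumerate}
\item We find the optimal error $\Er(\tau)$ for every budget of $\tau n$ accesses. The main result, Theorem~\ref{thm:lower}, says that no algorithm with $o(d^2)$ bits of memory does better. It places no condition on the form of the updates or the order of the accesses. Theorem~\ref{thm:upper} gives a matching algorithm.
\item We deduce the optimal linear rate, and show that on a large dataset an incomplete pass improves the optimal error by only a constant factor (Corollary~\ref{cor:shape}). This bounds what any batching strategy can save.
\item We show that SVRG with averaging, which needs no model of the data, uses the optimal number of gradient evaluations on large datasets, with leading constant one (Theorem~\ref{thm:svrg} and Corollary~\ref{cor:passes}).
\end{enumerate}

\section{BACKGROUND}

A fixed policy in a Markov decision process generates states $s_0,s_1,\dots$ and rewards $r_0,r_1,\dots$. For a discount factor $\gamma\in(0,1)$, its value function is $V(s)=\E[\sum_{i\ge0}\gamma^ir_i\mid s_0=s]$. We approximate $V(s)$ by $\phi(s)^\top\theta$, where $\phi(s)\in\Real^d$ is a feature vector.

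The dataset consists of triples $(\phi_t,r_t,\phi'_t)$, $t\in[n]$, containing the features of a state, the reward, and the features of the next state. The temporal difference (TD) error of transition $t$ is
\[
\delta_t(\theta)=r_t+\gamma\phi_t'^\top\theta-\phi_t^\top\theta .
\]

\section{OBJECTIVE FUNCTIONS}

\paragraph{Empirical MSPBE:} Let $\hat A$, $\hat b$ and $\hat C$ be the averages over $t\in[n]$ of $\hat A_t=\phi_t(\phi_t-\gamma\phi'_t)^\top$, $\hat b_t=r_t\phi_t$ and $\phi_t\phi_t^\top$. The empirical mean squared projected Bellman error is $\frac12\|\hat A\theta-\hat b\|^2_{\hat C^{-1}}$. When $\hat A$ is invertible, it is minimized by the LSTD solution $\theta^\star=\hat A^{-1}\hat b$.

\paragraph{Finite sum structure:} Gradient methods find $\theta^\star$ by solving a linear equation
\begin{equation}\label{eq:sum}
Gx^\star=g,\qquad G=\frac1n\sum_tG_t,\qquad g=\frac1n\sum_tg_t,
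\end{equation}
in which $(G_t,g_t)$ depends only on transition $t$. TD methods take $x=\theta$ and $(G_t,g_t)=(\hat A_t,\hat b_t)$. Saddle-point methods add a dual variable to $x$.

\paragraph{Conditional means:} A bar denotes expectation given the $n$ starting states. This defines $\bar r_t$, $\bar\phi'_t$, $\bar\delta_t(\theta)$, $\bar A$ and $\bar b$. We put $\bar\theta=\bar A^{-1}\bar b$. The equation $\sum_t\phi_t\delta_t(\theta^\star)=0$ is then equivalent to
\begin{equation}\label{eq:fixed}
\theta^\star=\bar\theta+\frac1n\bar A^{-1}\sum_t\phi_t\big(\delta_t(\theta^\star)-\bar\delta_t(\theta^\star)\big).
\end{equation}

\section{EXISTING OPTIMIZATION ALGORITHMS}

\paragraph{Stochastic and variance-reduced methods:} TD and GTD2 \citep{gtd2} sample an index $t$ and step against $G_tx-g_t$. SVRG uses instead $G_t(x-\tilde x)+G\tilde x-g$, where the snapshot $\tilde x$ is renewed once per epoch. \citet{peng} estimate $G\tilde x-g$ from a growing mini-batch, following \citet{batching}, or from one of fixed size, following the SCSG method of \citet{scsg}.

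\paragraph{A general model:} The next definition contains all of these methods.

\begin{definition}\label{def:alg}
An algorithm with \emph{$S$ bits of memory} repeats the following step, called a \emph{read}. It chooses an index $t$ as a function of its memory, receives transition $t$ exactly, and overwrites its memory with a function of the old memory and that transition. Its output is a function of the final memory. These functions are arbitrary measurable maps. They may depend, free of charge, on the step number, on a random seed, and on all of $(\phi_t,\bar r_t,\bar\phi'_t)_{t\in[n]}$.

A \emph{TD-query} algorithm has the same free information and unlimited memory, but each read returns only $\delta_t(\theta)$, for an adaptively chosen pair $(t,\theta)$.

A sequence of algorithms indexed by $d$ is \emph{admissible} if it has $S=o(d^2)$ bits of memory or consists of TD-query algorithms.
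\end{definition}

A gradient evaluation takes at most one read. When $n=O(d)$, any method that stores $O(n+d)$ numbers of $o(d)$ bits each is admissible.

\section{PROPOSED METHODS}

\subsection{Cyclic Batching for Policy Evaluation}

Algorithm~\ref{alg:cyclic} stores the most recent value of each term of \eqref{eq:fixed} and refreshes these values one mini-batch at a time. It is a block Gauss--Seidel iteration, related to incremental aggregated gradient \citep{iag} and to least squares policy evaluation \citep{lspe}. It uses the conditional means, and its role is to show that the lower bound is exact.

\begin{algorithm}[ht]
\caption{Cyclic batching, with $J$ batches and budget $\tau n$}\label{alg:cyclic}
\begin{algorithmic}[1]
\STATE Let $\B_j=\{t:(j-1)n/J<t\le jn/J\}$ for $j\in[J]$. Set $\theta=\bar\theta$ and $y_1=\dots=y_n=0$.
\FOR{$s=1$ to $\lfloor\tau J\rfloor$}
\STATE Let $j\in[J]$ be congruent to $s$ modulo $J$. Compute $y_t^+=\delta_t(\theta)-\bar\delta_t(\theta)$ for $t\in\B_j$.
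\STATE Set $\theta\leftarrow\theta+\frac1n\bar A^{-1}\sum_{t\in\B_j}\phi_t(y_t^+-y_t)$, then $y_t\leftarrow y_t^+$ for $t\in\B_j$.
\ENDFOR
\STATE \textbf{return} $\theta$
\end{algorithmic}
\end{algorithm}

\subsection{Averaged SVRG for Policy Evaluation}

Algorithm~\ref{alg:svrg} uses only gradients. Its first epoch has no snapshot gradient, and every later epoch computes an exact one. Each epoch returns the average of its iterates, as in \citet{pj}.

\begin{algorithm}[ht]
\caption{Averaged SVRG, with initial point $\tilde x$ and parameters $p,K,\Lambda$}\label{alg:svrg}
\begin{algorithmic}[1]
\FOR{$i=0$ to $p$}
\STATE Set $x_0=\tilde x$. If $i\ge1$, compute $G\tilde x-g$.
\FOR{$j=0$ to $K-1$}
\STATE Draw $t$ uniformly from $[n]$.
\STATE Let $v=G_tx_j-g_t$ if $i=0$, and $v=G_t(x_j-\tilde x)+G\tilde x-g$ otherwise.
\STATE Set $x_{j+1}=x_j-v/(2\Lambda)$.
\ENDFOR
\STATE Set $\tilde x=\frac1K\sum_{j<K}x_j$.
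\ENDFOR
\STATE \textbf{return} $\tilde x$
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}

\subsection{Notations and Preliminary}

We consider a sequence of instances with $d\to\infty$. The abbreviation w.h.p.\ means ``with probability tending to one'', and $o_P(1)$ denotes a scalar or vector whose norm tends to zero in probability. Matrix norms are spectral norms.

\begin{assumption}\label{as:gauss}
The quantities $\phi_t,\bar r_t,\bar\phi'_t$ are fixed, $r_t=\bar r_t+\sigma\xi_t$ with $\sigma>0$, and $\phi'_t=\bar\phi'_t+\zeta_t$. The vectors $z_t=(\xi_t,\zeta_t)\in\Real^{d+1}$ are independent standard Gaussians.
\end{assumption}

The means are arbitrary, so the dynamics may be nonlinear and the states may be chosen off-policy. Any other common nonsingular covariance for the $\zeta_t$ reduces to the identity by a linear change of features.

\begin{assumption}\label{as:design}
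The ratio $n/d$ is bounded, $\bar A$ is invertible, and for some $\rho\in(0,1)$,
\[
\max_t\Big|\frac{\gamma^2}{n}\|\bar A^{-1}\phi_t\|^2-\rho\Big|\to0,
\qquad \gamma^2\|\bar A^{-1}\hat C\bar A^{-\top}\|=O(1).
\]
\end{assumption}

Thus all transitions have nearly the same influence on the solution, as is typical of random states in high dimension.

\begin{example}\label{ex:ar}
Let $H=1/(1-\gamma^2)$ be the effective horizon. Take the chain $\phi'=\gamma\phi+\zeta$, draw the $\phi_t$ independently from its stationary law $N(0,HI)$, and let $\bar r_t=0$ and $\sigma=1$. If $n/d\to\chi>H$, then Assumption~\ref{as:design} holds almost surely with
\[
\rho=\frac{H-1}{\chi-1}
\]
(see Appendix~\ref{app:passes}). For long horizons, $\rho\approx dH/n$.
\end{example}

We measure error on the scale of the TD noise, and define the curve that appears in the results:
\[
\err(\theta)=\frac{\|\theta-\theta^\star\|^2}{\nu^2},\qquad
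\nu^2=\frac{\sigma^2}{\gamma^2}+\|\bar\theta\|^2,\qquad
\Er(\tau)=\sum_{k\ge1}\rho^k\,\Prob(U_1+\dots+U_k>\tau).
\]
The $U_i$ are independent and uniform on $[0,1]$.

\subsection{Convergence of Cyclic Batching}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:design} hold, and let $\tau,\varepsilon>0$. For every sufficiently large fixed $J$, Algorithm~\ref{alg:cyclic} evaluates at most $\tau n$ TD errors and returns $\theta$ with $|\err(\theta)-\Er(\tau)|\le\varepsilon$ w.h.p. It can be run with $O(d\log d)$ bits of memory in the sense of Definition~\ref{def:alg}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Each batch requires one solve with $\bar A$. If the states in Example~\ref{ex:ar} are replaced by a design with $\hat C=HI$ and $\|\phi_t\|^2=dH$, then $\bar A=I$, $\bar\theta=0$ and $\bar\delta_t(\theta)=-\phi_t^\top\theta/H$. In that case the algorithm needs to know only $\gamma$, and a read costs $O(d)$ operations.

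\subsection{Lower Bound for All Admissible Algorithms}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:gauss} and~\ref{as:design} hold, and let $\tau,\varepsilon>0$. The output $\theta$ of any admissible algorithm that makes at most $\tau n$ reads satisfies
\[
\err(\theta)\ge\Er(\tau)-\varepsilon\qquad\text{w.h.p.}
\]
If the indices of the reads are independent and uniform, then $\Er(\tau)$ can be replaced by $\frac{\rho}{1-\rho}e^{-(1-\rho)\tau}$.
\end{theorem}

\noindent\textit{Proof sketch:} Iterating \eqref{eq:fixed} expands $\theta^\star$ in a series whose $k$-th term has normalized squared norm $\rho^k$. This term is a sum over words of $k$ transitions. The words that are subsequences of the access sequence can be computed. We show, by induction on $k$, that the sum of the other words is asymptotically orthogonal to everything the algorithm knows. The cyclic order has the most subsequences, and it embeds a random word of length $k$ after $U_1+\dots+U_k$ passes.

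The induction has to deal with two difficulties. The memory couples the transitions, so their unknown contributions might cancel. Also, the set of transitions that are not reread depends on the data and is too costly to guess. We therefore cut the run into short segments and the data into small pieces. The conditional law of a piece then involves only a small fraction of the data, and the unread part of a piece is cheap to guess. This gives a lower bound on the conditional entropy of each unknown contribution. A separate argument gives a matching upper bound on their total second moment. Together, the two bounds force the contributions to be nearly independent Gaussians, which rules out cancellation. The complete proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:shape}
The optimal error $\Er(\tau)$ has the following properties.
\begin{enumerate}
\item[(i)] For $\tau\le1$, $\Er(\tau)=\frac1{1-\rho}-e^{\rho\tau}$.
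\item[(ii)] With $k=\lfloor\tau\rfloor+1$,
\[
0\le\Er(\tau)-\frac{(k-\tau)^k}{k!}\,\rho^k\le\frac{\rho^{k+1}}{1-\rho}.
\]
\item[(iii)] Let $R>0$ solve $\rho(e^R-1)=R$. Then $e^{-R(\tau+1)}\le(1-\rho)\Er(\tau)\le e^{-R\tau}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:shape}. Part (ii) is the staircase: as $\rho\to0$, the optimal error has order $\rho^k$ for every fixed budget $\tau\in[k-1,k)$. Part (iii) says that the optimal contraction per pass is $e^{-R}$, which is asymptotic to $\rho/\ln(1/\rho)$ for small $\rho$. Independent sampling, by contrast, never gains more than a factor $e$ per pass.

\subsection{Convergence of Averaged SVRG}

The next result holds for any fixed dataset and makes no distributional assumption.

\begin{theorem}\label{thm:svrg}
In \eqref{eq:sum}, suppose that for some inner product, some $\mu,\Lambda>0$ and all $x$,
\[
\|x\|_G^2:=\langle x,Gx\rangle\ge\mu\|x\|^2,\qquad
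\frac1n\sum_t\|G_tx\|^2\le\Lambda\|x\|_G^2 .
\]
Let $\kappa=\Lambda/\mu$, $\mathcal H=\frac1n\sum_t\|G_tx^\star-g_t\|^2$ and $K\ge10\kappa$. Algorithm~\ref{alg:svrg}, started at $x_{\rm in}$, uses at most $pn+(2p+1)K$ gradient evaluations and returns $\tilde x$ with
\[
\E\|\tilde x-x^\star\|_G^2\le\Big(\frac{20\kappa}{K}\Big)^{p+1}\Big(\|x_{\rm in}-x^\star\|_G^2+\frac{\mathcal H}{\Lambda}\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:svrg}.
\end{proof}

In the notation of \citet{peng}, the saddle-point problem satisfies the hypothesis in the norm $\|Q^{-1}x\|$, with $\kappa=\kappa(Q)^2L_G^2/\lambda_{\min}^2$. An epoch therefore gains a factor of order $\kappa/K$ instead of a constant.

\begin{corollary}\label{cor:passes}
In Example~\ref{ex:ar}, fix $\gamma$, a non-integer $a>1$ and $\beta\in(0,1)$. For all sufficiently large $\chi$, the following holds as $d\to\infty$. Algorithm~\ref{alg:svrg} with $(G_t,g_t)=(\hat A_t,\hat b_t)$ reaches $\err\le\rho^a$ with probability at least $0.99$ using $(\lfloor a\rfloor+\beta)n$ gradient evaluations. Every admissible algorithm with $(\lfloor a\rfloor-\beta)n$ reads fails to reach this accuracy w.h.p.
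\end{corollary}

See Appendix~\ref{app:passes} for the proof. Table~\ref{tab} compares the resulting costs with earlier ones.

\begin{table}[ht]
\centering\small
\caption{Gradient evaluations needed for accuracy $\epsilon$. The first three rows hold for general datasets, with $\kappa$ the condition number of the relevant formulation and $c$ an instance-dependent constant. The last row is the limit under Assumptions~\ref{as:gauss} and~\ref{as:design}.}\label{tab}
\begin{tabular}{ll}
\hline
Algorithm & Cost\\
\hline
SVRG \citep{du,tdsvrg} & $O((n+\kappa)\ln(1/\epsilon))$\\
SCSG \citep{peng} & $O((\min\{n,c/\epsilon\}+\kappa)\ln(1/\epsilon))$\\
Averaged SVRG & $pn+(2p+1)K$, where $c(20\kappa/K)^{p+1}\le\epsilon$\\
Best admissible algorithm & $\tau n$, where $\tau\le R^{-1}\ln\frac1{(1-\rho)\epsilon}\le\tau+1$\\
\hline
\end{tabular}
\end{table}

\section{RELATED WORKS}

For batch policy evaluation, \citet{tdsvrg} improved the condition number in the bounds of \citet{du} and \citet{peng}. \citet{llp} gave averaged variance-reduced TD methods, and a lower bound for methods that stay in the span of exact Bellman residuals.

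Lower bounds for finite sums were proved under a span assumption by \citet{lanzhou}, for oblivious linear methods by \citet{as16}, and for general randomized algorithms on specially constructed functions by \citet{ws}. The closest result to ours is that of \citet{hannah}. For convex sums with $n\gg\kappa$, they obtain the order $n\ln(1/\epsilon)/\ln(n/\kappa)$, with a matching lower bound for oblivious linear methods. Their SVRG contracts by $O(\sqrt{\kappa/n})$ per epoch. A local contraction of order $\kappa/n$, up to logarithms, was obtained with Hessian information by \citet{svrn}. Theorem~\ref{thm:svrg} is thus a short application of known ideas. What is new here is the exact curve and its validity for arbitrary adaptive algorithms with limited memory.

Memory lower bounds are known for regression from fresh samples \citep{ssv,openai} and for nonsmooth convex optimization \citep{marsden}. These results do not concern a fixed dataset that can be reread in any order. \citet{cmw} compute exact optimal errors for first-order methods built from full matrix-vector products, and \citet{dem} bound the number of such products needed to solve a linear system.

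Several ingredients of our proof are borrowed. Cutting a computation into segments and grouping the inputs by the segments that read them is standard for branching programs \citep{bssv}. The induction follows the pattern of pointer chasing \citep{nw}. Lemma~\ref{lem:pin} is a Gaussian analogue of density restoration in lifting theorems \citep{gpw}. Lemma~\ref{lem:words} uses the conditioning method of \citet{bolthausen}.

\section{CONCLUSION}

For Gaussian transitions in the proportional limit, the trade-off between data accesses and accuracy under subquadratic memory is a single explicit curve. Adaptive sampling, dual variables and nonlinear updates cannot improve on it. On large datasets, subsampling reaches an error of order $\rho$, and each further factor of $\rho$ costs one whole pass.

The lower bound is asymptotic, with a fixed number of passes, and it assumes independent noise across transitions and $\rho<1$. The constant of the curve is attained by a method that knows the conditional means. Finding the best constant without this knowledge, and the curve for a single trajectory, remain open problems.

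\appendix

\section{PROOF OF THEOREM \ref{thm:upper}}\label{app:upper}

We first rewrite the problem. Let $Z$ be the $n\times(d+1)$ matrix with rows $z_t^\top$, and put
\[
u(\theta)=\frac{(\sigma,\gamma\theta)}{\gamma\nu},\qquad
w_t=\Big(0,\frac\gamma n\bar A^{-1}\phi_t\Big),\qquad
W=[w_1\cdots w_n],\qquad M=WZ.
\]
Let $p_0=u(\bar\theta)$, which is a unit vector, and $u^\star=u(\theta^\star)$. Since $\delta_t(\theta)-\bar\delta_t(\theta)=\gamma\nu\,z_t^\top u(\theta)$, equation \eqref{eq:fixed} and the error become
\[
u^\star=p_0+Mu^\star,\qquad \err(\theta)=\|u(\theta)-u^\star\|^2 .
\]
The matrix $I-M$ is invertible exactly when $\hat A$ is. Assumption~\ref{as:design} gives $d\le n=O(d)$ and
\begin{equation}\label{eq:W}
\max_t\big|n\|w_t\|^2-\rho\big|\to0,\qquad \|W\|^2=O(1/n).
\end{equation}
Recall that $\|Z\|\le3\sqrt n$ w.h.p., and that each moment of $\|Z\|/\sqrt n$ is bounded. For $N\subseteq[n]$, we write $Z_N$ for the rows of $Z$ and $W_N$ for the columns of $W$ indexed by $N$.

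\begin{lemma}\label{lem:res}
There is a constant $C_0$ such that $\|(I-M)^{-1}\|\le C_0$ w.h.p.
\end{lemma}

\begin{proof}
We use Gordon's comparison inequality in the form given by \citet{toh}. For $x$ and $y$ ranging over compact sets, continuous $\psi$, and independent standard Gaussian vectors $g,h$,
\[
\Prob\Big(\min_x\max_y\,[y^\top Zx+\psi(x,y)]<c\Big)\le
2\,\Prob\Big(\min_x\max_y\,[\|x\|g^\top y+\|y\|h^\top x+\psi(x,y)]\le c\Big).
\]
Let $x$ range over the unit sphere and $y$ over $\{-W^\top a:\|a\|\le1\}$. Take $\psi(x,y)=\max\{a^\top x:\|a\|\le1,\ -W^\top a=y\}$. The left-hand min-max is then the smallest singular value of $I-M$, and the right-hand one is
\[
\min_{\|x\|=1}\max_{\|a\|\le1}\big[a^\top e+\|W^\top a\|\,h^\top x\big],\qquad e=x-Wg .
\]
By \eqref{eq:W}, $\|Wg\|^2=\rho+o_P(1)$ and $\|W\|\,|h^\top Wg|=o_P(1)$. So, uniformly in $x$, we have $\|e\|\ge1-\sqrt\rho-o_P(1)$, and replacing $h^\top x$ by $h^\top e$ costs $o_P(1)$.

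Let $\Sigma=WW^\top+\frac{1-\rho}{2(d+1)}I$. This matrix has bounded condition number, and $h^\top\Sigma h=\frac{1+\rho}2+o_P(1)$. Choose $a=\Sigma^{-1}e/\|\Sigma^{-1}e\|$. From $\|W^\top a\|^2\le a^\top\Sigma a$ and $(h^\top e)^2\le(h^\top\Sigma h)(e^\top\Sigma^{-1}e)$ we get
\[
a^\top e-\|W^\top a\|\,|h^\top e|\ge\big(1-\sqrt{h^\top\Sigma h}\big)\frac{e^\top\Sigma^{-1}e}{\|\Sigma^{-1}e\|}.
\]
W.h.p.\ the right side exceeds a positive constant for all $x$.
\end{proof}

Put $M_j=W_{\B_j}Z_{\B_j}$. For words $\omega$ over the alphabet $[J]$, define $v_\emptyset=p_0$ and $v_{\omega j}=M_jv_\omega$.

\begin{lemma}\label{lem:words}
For fixed $J$ and fixed words, $\langle v_\omega,v_{\omega'}\rangle=\mathbf 1\{\omega=\omega'\}(\rho/J)^{|\omega|}+o_P(1)$.
\end{lemma}

\begin{proof}
Generate the vectors one at a time, in order of word length, and use induction. To generate $v_{\omega j}$, condition on all earlier products $Z_{\B_i}v_{\omega'}$. Let $v^\perp$ be the component of $v_\omega$ orthogonal to the vectors to which $Z_{\B_j}$ has already been applied. These vectors belong to other words, so $v^\perp=v_\omega+o_P(1)$ by induction.

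Conditionally, $Z_{\B_j}v^\perp=\|v^\perp\|g$ with $g$ standard Gaussian. Hence $v_{\omega j}=\|v^\perp\|W_{\B_j}g+o_P(1)$. By \eqref{eq:W}, $\|W_{\B_j}g\|^2$ has mean $\rho/J+o(1)$ and variance $O(1/n)$. The inner product of $W_{\B_j}g$ with any unit vector fixed by the conditioning has mean zero and variance $O(1/n)$. This completes the induction step.
\end{proof}

Taking $J=1$ gives $\|M^kp_0\|^2=\rho^k+o_P(1)$. With Lemma~\ref{lem:res}, for every fixed $L$,
\begin{equation}\label{eq:tail}
\Big\|u^\star-\sum_{k=0}^LM^kp_0\Big\|=\|(I-M)^{-1}M^{L+1}p_0\|\le C_0\rho^{L/2}\quad\text{w.h.p.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u_s$ be the value of $u(\theta)$ after $s$ batches. Let $s_j\le s$ be the last step that used batch $j$. Then $u_s=p_0+\sum_jM_ju_{s_j-1}$, where the sum omits unused batches.

A word $\omega j$ is a subsequence of the first $s$ letters of $1,\dots,J,1,\dots,J,\dots$ exactly when $\omega$ is a subsequence of the first $s_j-1$ letters. By induction, $u_s$ is the sum of $v_\omega$ over the distinct subsequences $\omega$ of the first $s$ letters. Also, $M^kp_0$ is the sum of $v_\omega$ over all words of length $k$.

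The greedy embedding of a uniformly random word has independent gaps $X_i$, uniform on $\{1,\dots,J\}$. So Lemma~\ref{lem:words} and \eqref{eq:tail}, with $L\to\infty$, give
\[
\|u_s-u^\star\|^2=\sum_{k\ge1}\rho^k\,\Prob(X_1+\dots+X_k>s)+o_P(1).
\]
For $s=\lfloor\tau J\rfloor$, the series tends to $\Er(\tau)$ as $J\to\infty$, by dominated convergence.

The state of the algorithm is determined by the numbers $y_t/(\gamma\nu)$ and $y_t^+/(\gamma\nu)$, which are $O(\sqrt n)$ w.h.p. Rounding them to multiples of $1/d$ changes each of the finitely many $u_s$ by $o_P(1)$. This gives the memory bound.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:lower}}\label{app:lower}

We keep the notation of Appendix~\ref{app:upper}. Until Section~\ref{sec:query}, the algorithm has $o(d^2)$ bits of memory. We may assume it is deterministic, by fixing the best seed for each $d$. A read of transition $t$ is then a read of the row $z_t$.

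Fix integers $J,L\ge1$. Constants $C$ may depend on $\tau,J,L$ and the constants in Assumption~\ref{as:design}, but not on the parameters $q$ and $\alpha$ introduced below. All these parameters stay fixed as $d\to\infty$. We write $P_V$ for the orthogonal projection onto $V$, and $h$ for differential entropy. We use the chain rule for KL divergence, and the fact that further conditioning does not decrease the expected divergence from a given reference law.

\subsection{The uncomputed part of each term}

Divide the reads into $\bar s=\lceil\tau J\rceil$ consecutive \emph{blocks} of length $m=\lceil n/J\rceil$, padding with reads that leave the memory unchanged. For $0\le s\le\bar s$, let $\ell_t(s)$ be the last block among $1,\dots,s$ that reads row $t$. Set $\ell_t(s)=0$ if there is none.

Let $\rd(x)$ round $x$ toward zero onto the finite grid $\{i/d:i\in\mathbb Z,\ |i|\le d^2\}$. Put $\hat p_0(s)=\mathbf 1\{s\ge1\}p_0$, and for $0\le k<L$ define
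\[
p_{k+1}=\sum_tw_t\rd(z_t^\top p_k),\qquad
\hat p_{k+1}(s)=\sum_tw_t\rd\big(z_t^\top\hat p_k(\ell_t(s))\big).
\]
Let $\Delta_k(s)=p_k-\hat p_k(s)$. Informally, $p_k$ is the $k$-th term of the series for $u^\star$, and $\hat p_k(s)$ is the part of it that is granted to the algorithm after block $s$.

Since $|\rd(x)|\le|x|$, the norms of all these vectors are bounded by a fixed polynomial in $\|Z\|/\sqrt n$. In particular, they have bounded moments. W.h.p.\ every number that is rounded is $O(\sqrt n)$ and so changes by at most $1/d$. Hence $p_k=M^kp_0+o_P(1)$, and
\begin{equation}\label{eq:Y}
\Delta_{k+1}(s)=WY+o_P(1),\qquad\text{where }Y_t=z_t^\top\Delta_k(\ell_t(s)).
\end{equation}

For an integer $q\ge1$, cut each block into $q$ \emph{segments}, at the offsets $\lfloor im/q\rfloor$. Let the record $\Pi_s$ contain:
\begin{itemize}
\item the sequence of indices read in blocks $1,\dots,s$;
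\item the memory at the end of each segment of these blocks;
\item the numbers $\rd(z_t^\top\hat p_j(s'))$ for $j<L$, $s'\le s$, and $t$ read in block $s'$.
\end{itemize}
Let $F_{k,s}$ consist of $\Pi_s$ and the numbers $\rd(z_t^\top p_j)$ for all $t\in[n]$ and $j<k$. These records have three properties.
\begin{enumerate}
\item[(P1)] $\Pi_s$ determines $\hat p_j(s')$ for all $j\le L$ and $s'\le s$, and $F_{k,s}$ also determines $p_0,\dots,p_k$. The record $F_{k,s}$ has $O(S+n\log d)=o(n^2)$ bits.
\item[(P2)] For $s'\le s$, one can generate $\Pi_s$ from $\Pi_{s'}$ by inspecting only the rows read in blocks $s'+1,\dots,s$.
\item[(P3)] Each event $\{F_{k,s}=f\}$ is an intersection of conditions, each involving either the rows recorded for one segment or a single row.
\end{enumerate}
The first two follow from the definitions. For (P3), impose for each segment the condition that, from its recorded initial memory, it reads the recorded indices and ends in the recorded memory. Impose also that each rounded inner product has its recorded value, with $p_j$ and $\hat p_j(s')$ computed from $f$. By induction along the order in which the entries are generated, these conditions all hold exactly when $F_{k,s}=f$.

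A \emph{scan based on $F$} is an ordering $t_1,\dots,t_n$ of $[n]$ in which $t_i$ is a measurable function of the history $\T_i=(F,z_{t_1},\dots,z_{t_{i-1}})$. Below, $\eta,\eta_1,\dots,\eta_n$ are standard normal variables independent of everything else. We prove the following statement by induction on $k$.

\medskip
\noindent\textbf{Statement $\mathsf I(k)$.} \emph{Fix $s$ and $q$, and let $v=\Delta_k(s)$. Then $\|v\|^2\le\rho^k+o_P(1)$, and every sequence of scans based on $F_{k,s}$ satisfies}
\begin{equation}\label{eq:scan}
\sum_{i=1}^n\E\,\KL\Big(\Law(z_{t_i}^\top v+\eta\mid\T_i)\,\Big\|\,N(0,1+\|v\|^2)\Big)=o(n).
\end{equation}

Statement $\mathsf I(0)$ holds with every divergence equal to zero. Indeed, $v=0$ when $s\ge1$. When $s=0$, the record is empty and $v=p_0$.

\subsection{Consequences of the induction hypothesis}

In this subsection, assume $\mathsf I(k)$ for some $k<L$, and fix $s$ and $q$. Let $Y$ be as in \eqref{eq:Y} and put $\sigma_t=\|\Delta_k(\ell_t(s))\|$. The $\sigma_t$ are determined by $F_{k,s}$. W.h.p.\ they are all at most $2$, and $\|Y\|\le C\sqrt n$.

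\begin{lemma}\label{lem:quad}
Let $\alpha\in(0,1)$, and let $N\subseteq[n]$ be determined by $\Pi_s$. Let $\mathcal D$ be a family of at most $e^{\alpha n}$ symmetric $n\times n$ matrices, determined by $(F_{k,s},Z_N)$. Suppose each has norm at most $1$ and vanishes on the rows and columns in $N$. Then w.h.p.
\[
\max_{D\in\mathcal D}\Big|Y^\top DY-\sum_tD_{tt}\sigma_t^2\Big|\le C\sqrt\alpha\,n .
\]
In particular, for a single such matrix the difference is $o_P(n)$.
\end{lemma}

\begin{proof}
Let $\tilde Y_t=Y_t+\eta_t$ and $\mathcal K=(F_{k,s},Z_N)$. We first show that
\begin{equation}\label{eq:joint}
\E\,\KL\Big(\Law(\tilde Y_{N^c}\mid\mathcal K)\,\Big\|\bigotimes_{t\notin N}N(0,1+\sigma_t^2)\Big)=o(n).
\end{equation}
Partition $N^c$ into the sets $I_{s'}=\{t\notin N:\ell_t(s)=s'\}$, for $0\le s'\le s$. Apply the chain rule, ordering the coordinates first by $s'$ and then by index.

For each $s'$, consider the following scan based on $F_{k,s'}$. First generate $\Pi_s$ as in (P2), scanning each row when it is first needed. This determines $N$ and $I_{s'}$ without touching any row of $I_{s'}$. Next scan the remaining rows outside $I_{s'}$. Finally scan $I_{s'}$ in increasing order.

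When this scan reaches $t\in I_{s'}$, its history determines $\mathcal K$ and every $Y_{t'}$ that precedes $Y_t$ in the chain rule. The variables $\eta_{t'}$ are independent of the rest. Therefore the chain-rule terms indexed by $I_{s'}$ have expected sum at most the left side of \eqref{eq:scan} for this scan, with $v=\Delta_k(s')$. Summing over the finitely many $s'$ proves \eqref{eq:joint}.

Suppose $\max_t\sigma_t\le2$. By the Hanson--Wright inequality and a union bound, the product law in \eqref{eq:joint} gives probability at most $2e^{-\alpha n}$ to the event
\[
\max_{D\in\mathcal D}\Big|\tilde Y^\top D\tilde Y-\sum_tD_{tt}(1+\sigma_t^2)\Big|>C\sqrt\alpha\,n .
\]
For any laws $P,P'$ and any event $E$, we have $P(E)\ln(1/P'(E))\le\KL(P\|P')+\ln2$. So \eqref{eq:joint} shows that the displayed event has probability $o(1)$.

It remains to remove the noise $\vec\eta=(\eta_t)_t$. Write
\[
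Y^\top DY=\tilde Y^\top D\tilde Y-2\vec\eta^{\,\top}DY-\vec\eta^{\,\top}D\vec\eta .
\]
Condition on $Z$. Gaussian tail bounds and a union bound show that w.h.p.\ both $|\vec\eta^{\,\top}DY|$ and $|\vec\eta^{\,\top}D\vec\eta-\tr D|$ are at most $C\sqrt\alpha\,n$ for all $D\in\mathcal D$.
\end{proof}

\begin{lemma}\label{lem:conseq}
The vector $v=\Delta_{k+1}(s)$ has the following properties.
\begin{enumerate}
\item[(a)] $\|v\|^2=\frac\rho n\sum_t\|\Delta_k(\ell_t(s))\|^2+o_P(1)$.
\item[(b)] Let $\alpha\in(0,1)$, and let $N$ be determined by $\Pi_s$, with $|N|\le3\alpha n$. Let $\mathcal V$ be a family of at most $e^{\alpha n}$ subspaces of dimension at most $\alpha n$, determined by $(F_{k,s},Z_N)$. Then $\max_{V\in\mathcal V}\|P_Vv\|^2\le C\sqrt\alpha$ w.h.p.
\item[(c)] $\|Zv\|^2\le n\|v\|^2+o_P(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, we may replace $v$ by $WY$. The matrices used below have norm at most $C$ w.h.p. We divide them by $C$, and replace them by zero when this bound fails, so that Lemma~\ref{lem:quad} applies.

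(a) Apply Lemma~\ref{lem:quad} with the empty set and $D=nW^\top W$, and use \eqref{eq:W}.

(b) Write $WY=W_NY_N+W_{N^c}Y_{N^c}$. Since $\Pi_s$ determines $N$, the argument for (a) gives
\[
\|W_NY_N\|^2=\sum_{t\in N}\|w_t\|^2\sigma_t^2+o_P(1)\le C\alpha\quad\text{w.h.p.}
\]
For the other part, apply Lemma~\ref{lem:quad} with the set $N$ and the matrices $nW_{N^c}^\top P_VW_{N^c}$, extended by zeros. Their traces are at most $C\dim V\le C\alpha n$. Hence w.h.p.\ $\|P_VW_{N^c}Y_{N^c}\|^2\le C\sqrt\alpha$ for every $V\in\mathcal V$.

(c) Fix an integer $c$, and partition $[n]$ into deterministic sets $N_1,\dots,N_c$ of nearly equal size. Then
\[
\|ZWY\|\le\Big(\sum_j\|Z_{N_j}W_{N_j^c}Y_{N_j^c}\|^2\Big)^{1/2}
+\Big(\sum_j\|Z_{N_j}W_{N_j}Y_{N_j}\|^2\Big)^{1/2}.
\]
The range of $W_{N_j}$ is a fixed subspace of dimension at most $|N_j|$. So w.h.p.\ $\|Z_{N_j}W_{N_j}\|\le3\sqrt{|N_j|}\,\|W\|\le C/\sqrt c$, and the second term is at most $C\sqrt{n/c}$.

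By Lemma~\ref{lem:quad} with $N=N_j$, the square of the first term is
\[
\sum_j\sum_{t\notin N_j}\sigma_t^2\|Z_{N_j}w_t\|^2+o_P(n)\le\sum_t\sigma_t^2\|Zw_t\|^2+o_P(n).
\]
Chi-square concentration gives $\|Zw_t\|^2=\rho+o_P(1)$ uniformly in $t$. By (a), the right side is $n\|v\|^2+o_P(n)$. Since $c$ is arbitrary, (c) follows.
\end{proof}

\subsection{The induction step}

For a law $P$ on $\Real^{d+1}$ and $z\sim P$, define the entropy deficit
\[
\Psi(P,v)=\tfrac12\ln\big(2\pi e(1+\|v\|^2)\big)-h(z^\top v+\eta).
\]
Since $h(z^\top v+\eta)\ge h(\eta)$, we always have $\Psi(P,v)\le\|v\|^2/2$. We write $\KL(P)$ for the divergence of a law from the standard Gaussian law of the same dimension.

\begin{lemma}\label{lem:pin}
Let $\alpha\in(0,1)$ and $\KL(P)<\infty$. There is a subspace $V$ with $\dim V\le4\KL(P)/\alpha^2$ such that $\Psi(P,v)\le\alpha+\frac12\|P_Vv\|^2$ for all $v$.
\end{lemma}

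\begin{proof}
For a unit vector $b\perp V$, let $K_b=\E\,\KL(\Law(b^\top z\mid P_Vz))$. Start from $V=\{0\}$, and add $b$ to $V$ as long as some $b$ has $K_b>\alpha^2/4$. By the chain rule, the values $K_b$ of the added vectors sum to at most $\KL(P)$. This gives the dimension bound.

When the process stops, take any unit vector $b\perp V$ and let $m_2=\E(b^\top z)^2$. With $h_0=\frac12\ln(2\pi e)$,
\[
h(b^\top z\mid P_Vz)=h_0+\frac{m_2-1}2-K_b .
\]
The left side is at most $h_0+\frac12\ln m_2$. Thus $K_b\ge\frac12(m_2-1-\ln m_2)\ge\frac14(1-m_2)_+^2$. It follows that $m_2\ge1-\alpha$, and so $h(b^\top z\mid P_Vz)\ge h_0-\alpha$.

Now write $v=P_Vv+cb$ with $c\ge0$. The conditional entropy power inequality gives
\[
h(z^\top v+\eta)\ge h(c\,b^\top z+\eta\mid P_Vz)\ge h_0+\tfrac12\ln(1+c^2e^{-2\alpha})\ge h_0+\tfrac12\ln(1+c^2)-\alpha .
\]
Finally, $\ln\frac{1+\|v\|^2}{1+c^2}\le\|P_Vv\|^2$.
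\end{proof}

We need the lemma only for $\|v\|\le2$, with $2\alpha$ in place of $\alpha$ in the bound on $\Psi$. A small perturbation of $V$ still satisfies this weaker conclusion. Let $V(P)$ be the first subspace that does so in a fixed list of the subspaces with rational bases. Since $\Psi$ is continuous in $v$, this choice is measurable in $P$.

\begin{lemma}\label{lem:step}
For $k<L$, statement $\mathsf I(k)$ implies $\mathsf I(k+1)$.
\end{lemma}

\begin{proof}
Let $v=\Delta_{k+1}(s)$. The norm bound follows from Lemma~\ref{lem:conseq}(a). Fix $\alpha\in(0,1)$. We show that the sum in \eqref{eq:scan} is at most $C\sqrt\alpha\,n+o(n)$, which suffices because $\alpha$ is arbitrary.

Replacing $q$ by a multiple refines the record, leaves $v$ unchanged, and can only increase this sum for a given scan. So assume $q\ge\alpha^{-2}$, and write $F=F_{k+1,s}$.

\emph{Step 1: pieces.} Group the rows by the set of segments of blocks $1,\dots,s$ that read them. Split each group, in order of index, into \emph{pieces} of $\lfloor\alpha n\rfloor$ rows and at most one smaller piece. The pieces are determined by $\Pi_s$. For large $d$ there are at most $2^{\bar sq}+2/\alpha$ of them, a bound independent of $d$.

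Call a piece \emph{light} if its rows are read in at most $\alpha q$ segments. The other pieces contain at most $\bar sm/(\alpha q)\le C\alpha n$ rows in total. For a light piece $I$, let $N(I)$ consist of $I$ and all rows read by the segments that read $I$. For large $d$,
\[
|N(I)|\le\alpha n+\alpha q\lceil m/q\rceil\le3\alpha n .
\]

\emph{Step 2: conditional laws within a light piece.} For $t\in B\subseteq[n]$, let $P_{t,B}=\Law(z_t\mid F,Z_{B^c})$. By (P3), the law of $Z_B$ given $(F,Z_{B^c})$ is the standard Gaussian law restricted to those conditions that involve a row of $B$.

Suppose $B$ lies in a light piece $I$. These conditions are then specified by $\Pi_s$, the rows in $N(I)\setminus B$, the vectors $p_0,\dots,p_k$, and the numbers $\rd(z_{t'}^\top p_j)$ for $t'\in B$ and $j\le k$. All of these are functions of $(F_{k,s},Z_{N(I)})$. Hence $P_{t,B}$ is a function of $(F_{k,s},Z_{N(I)})$, although it was defined from the larger record $F_{k+1,s}$.

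Consider the subspaces $V(P_{t,B})$ for all $t\in B\subseteq I$ with $\KL(P_{t,B})\le\alpha^3n/4$. Each has dimension at most $\alpha n$. For large $d$ there are at most $n2^{\alpha n}\le e^{\alpha n}$ of them. So Lemma~\ref{lem:conseq}(b) applies to this family, with $N=N(I)$. Take a union bound over the pieces and use Lemma~\ref{lem:pin}. W.h.p.\ we have $\|v\|\le2$ and
\begin{equation}\label{eq:deficit}
\Psi(P_{t,B},v)\le C\sqrt\alpha\quad
\text{whenever $B$ lies in a light piece, $t\in B$, and }\KL(P_{t,B})\le\alpha^3n/4 .
\end{equation}

\emph{Step 3: most steps have small divergence.} Let $B_i$ be the set of rows in the piece of $t_i$ that are not scanned before step $i$. The event $\{t_i=t,\ B_i=B\}$ is determined by $(F,Z_{B^c})$: run the scan, and reject if it asks for a row of $B$ before step $i$. Consequently $\T_i^+=(F,t_i,B_i,Z_{B_i^c})$ determines $\T_i$, and $\Law(z_{t_i}\mid\T_i^+)=P_{t_i,B_i}$.

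Fix a piece $I$ and condition on $(F,Z_{I^c})$. The scan lists the rows of $I$ in an order in which each index depends only on the rows listed earlier. Such a reordering is a bijection that preserves the standard Gaussian law. The chain rule and (P1) therefore give
\[
\E\sum_{i:\,t_i\in I}\KL(P_{t_i,B_i})=\E\,\KL\big(\Law(Z_I\mid F,Z_{I^c})\big)\le\E\,\KL\big(\Law(Z\mid F)\big)=o(n^2).
\]
The last expectation is the entropy of the discrete variable $F$. Sum over the pieces and apply Markov's inequality. The expected number of steps with $\KL(P_{t_i,B_i})>\alpha^3n/4$ is $o(n)$.

Now use \eqref{eq:deficit} where it applies, and $\Psi\le\|v\|^2/2$ everywhere else. Since $\|v\|$ has bounded moments,
\begin{equation}\label{eq:entropy}
\sum_i\E\,\Psi(P_{t_i,B_i},v)\le C\sqrt\alpha\,n+o(n).
\end{equation}

\emph{Step 4: combining entropy with the second moment.} The $i$-th term of \eqref{eq:scan} equals
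\[
\E\,\tfrac12\ln\big(2\pi e(1+\|v\|^2)\big)-h(z_{t_i}^\top v+\eta\mid\T_i)
+\E\,\frac{(z_{t_i}^\top v)^2-\|v\|^2}{2(1+\|v\|^2)} .
\]
Conditioning on $\T_i^+$ can only reduce the entropy. The scan visits every row once, so the sum of these terms is at most
\[
\sum_i\E\,\Psi(P_{t_i,B_i},v)+\E\,\frac{\|Zv\|^2-n\|v\|^2}{2(1+\|v\|^2)} .
\]
The first term is bounded by \eqref{eq:entropy}. The second is at most $o(n)$, by Lemma~\ref{lem:conseq}(c) and the uniform integrability of $\|Z\|^2/n$.
\end{proof}

\subsection{Completing the proof for bounded memory}

By Lemma~\ref{lem:step}, the conclusions of Lemma~\ref{lem:conseq} hold for every $k<L$.

Let $X_1,X_2,\dots$ be independent and uniform on $\{0,\dots,J-1\}$. For $s\in\mathbb Z$, put $f_k(s)=\Prob(X_1+\dots+X_k\ge s)$. This function is nonincreasing and equals $1$ for $s\le0$. We claim that
\begin{equation}\label{eq:norms}
\|\Delta_k(s)\|^2\ge\rho^kf_k(s)-o_P(1)\qquad(0\le k\le L,\ 0\le s\le\bar s).
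\end{equation}
For $k=0$ this holds by definition. For each $s'\ge1$, at most $m$ rows have $\ell_t(s)=s'$. So, whichever rows the algorithm chooses,
\[
\frac1n\sum_tf_k(\ell_t(s))\ge\frac1J\sum_{j=0}^{J-1}f_k(s-j)-O(1/n)=f_{k+1}(s)-O(1/n).
\]
Lemma~\ref{lem:conseq}(a) now gives \eqref{eq:norms} by induction.

Let $\theta$ be the output. The vector $x=\sum_{k=0}^L\hat p_k(\bar s)-u(\theta)$ is determined by $\Pi_{\bar s}$, and
\[
\sum_{k=0}^Lp_k-u(\theta)=x+\sum_{k=1}^L\Delta_k(\bar s).
\]
By (P1), $F_{k,\bar s}$ determines the span of $x,\Delta_1(\bar s),\dots,\Delta_k(\bar s)$. Apply Lemma~\ref{lem:conseq}(b) with $N=\emptyset$ and arbitrarily small $\alpha$. The projection of $\Delta_{k+1}(\bar s)$ onto this span is $o_P(1)$. Projecting the last display onto $x^\perp$ shows that its squared norm is at least $\sum_k\|\Delta_k(\bar s)\|^2-o_P(1)$. With \eqref{eq:tail} and \eqref{eq:norms}, we obtain
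\[
\sqrt{\err(\theta)}\ge\Big(\sum_{k=1}^L\rho^kf_k(\lceil\tau J\rceil)\Big)^{1/2}-C_0\rho^{L/2}-o_P(1).
\]
The constant $C_0$ does not depend on $J$ or $L$. As $J\to\infty$, $f_k(\lceil\tau J\rceil)\to\Prob(U_1+\dots+U_k>\tau)$. Choosing $L$ and then $J$ large proves the first claim of the theorem.

Suppose now that the indices are independent and uniform. For $0\le j<s$, the fraction of rows with $\ell_t(s)=s-j$ converges in probability to $(1-e^{-1/J})e^{-j/J}$. Restrict to a set of seeds, of probability $1-o(1)$, on which this convergence is uniform. Then \eqref{eq:norms} holds with this geometric law for the $X_i$, and $X_i/J$ converges in law to a unit exponential variable. A sum of $k$ unit exponentials exceeds $\tau$ with probability $\Prob(\xi<k)$, where $\xi$ is Poisson with mean $\tau$. The bound becomes
\[
\sum_{k\ge1}\rho^k\,\Prob(\xi<k)=\frac{\E\rho^{\xi+1}}{1-\rho}=\frac{\rho}{1-\rho}\,e^{-(1-\rho)\tau}.
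\]

\subsection{TD-query algorithms}\label{sec:query}

A TD query is equivalent to a linear measurement of one row $z_t$. After Gram--Schmidt within each row, the $j$-th nonredundant query returns $y_j=z_{t_j}^\top b_j$. Here $b_j$ is a unit vector orthogonal to the earlier directions for that row.

We simulate the algorithm with bounded memory. The simulator reads $z_{t_j}$ and stores only $\rd(y_j)$. Using its seed, it draws $y'_j$ from the standard normal law conditioned on $\rd(y'_j)=\rd(y_j)$, and gives $y'_j$ to the algorithm. The whole run can be reconstructed from the seed and the stored values, so $O(n\log d)$ bits suffice.

Given the past, $y_j$ is standard normal, and hence so is $y'_j$. Given the whole run, the unqueried components of the rows are independent standard Gaussians. Put
\[
Z'=Z+\sum_j(y'_j-y_j)\,e_{t_j}b_j^\top ,
\]
where $e_t$ is the $t$-th coordinate vector. Then $Z'$ and the simulated run have the joint law of a dataset and a true run on that dataset.

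W.h.p.\ all $|y'_j-y_j|\le2/d$, so $\|Z'-Z\|=o_P(1)$. By Lemma~\ref{lem:res}, applied to both matrices, their solutions $u^\star$ differ by $o_P(1)$. The bounds for the simulator therefore hold for the TD-query algorithm as well. \qed

\section{PROOF OF COROLLARY \ref{cor:shape}}\label{app:shape}

Let $S_k=U_1+\dots+U_k$. For $0\le x\le1$, we have $\Prob(S_k\le x)=x^k/k!$. Summing the series gives (i).

For (ii), the terms of index less than $k$ vanish. By symmetry, $\Prob(S_k>\tau)=\Prob(S_k<k-\tau)=(k-\tau)^k/k!$. The later terms sum to at most $\rho^{k+1}/(1-\rho)$.

For (iii), let $k^*=\min\{k:S_k>\tau\}$, so that $(1-\rho)\Er(\tau)=\E\rho^{k^*}$. The choice of $R$ makes $\rho^ke^{RS_k}$ a martingale, and it is bounded up to time $k^*$. Thus $\E[\rho^{k^*}e^{RS_{k^*}}]=1$. The claim follows from $\tau<S_{k^*}\le\tau+1$. \qed

\section{PROOF OF THEOREM \ref{thm:svrg}}\label{app:svrg}

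Condition on the start of an epoch and let $e_j=x_j-x^\star$. The update reads
\[
e_{j+1}=e_j-\frac1{2\Lambda}(G_{t_j}e_j+a_j),
\]
where $a_j=G_{t_j}x^\star-g_{t_j}$ in epoch $0$, and $a_j=(G-G_{t_j})e_0$ in later epochs. Given the past, $a_j$ has mean zero and $\E\|a_j\|^2\le V$. Here $V=\mathcal H$ in epoch $0$, and $V=\Lambda\|e_0\|_G^2$ afterwards. Expanding the square gives
\[
\E\|e_{j+1}\|^2\le\E\|e_j\|^2-\frac1{2\Lambda}\E\|e_j\|_G^2+\frac V{2\Lambda^2}.
\]
Summing over $j<K$ yields
\[
\E\|e_K\|^2\le\|e_0\|^2+\frac{KV}{2\Lambda^2},\qquad
\sum_{j<K}\E\|e_j\|_G^2\le2\Lambda\|e_0\|^2+\frac{KV}\Lambda .
\]
The average $\bar e=\frac1K\sum_{j<K}e_j$ satisfies
\[
G\bar e=\frac{2\Lambda}K(e_0-e_K)-\frac1K\sum_{j<K}\big((G_{t_j}-G)e_j+a_j\big).
\]
The summands are martingale differences with second moments at most $2\Lambda\E\|e_j\|_G^2+2V$. Hence
\[
\E\|G\bar e\|^2\le\frac{8\Lambda^2}{K^2}\Big(4\|e_0\|^2+\frac{KV}{\Lambda^2}\Big)+\frac2{K^2}\big(4\Lambda^2\|e_0\|^2+4KV\big)
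=\frac{40\Lambda^2}{K^2}\|e_0\|^2+\frac{16V}K .
\]
Cauchy--Schwarz gives $\|\bar e\|_G^2\le\|G\bar e\|^2/\mu$. Using $\|e_0\|^2\le\|e_0\|_G^2/\mu$ and $K\ge10\kappa$, we get
\[
\E\|\bar e\|_G^2\le\frac\kappa K\Big(4\|e_0\|_G^2+\frac{16V}\Lambda\Big).
\]
Applying this to each of the $p+1$ epochs proves the theorem. \qed

\section{PROOF OF COROLLARY \ref{cor:passes}}\label{app:passes}

We first verify the claim in Example~\ref{ex:ar}. Write $\phi_t=\sqrt H\,x_t$ with $x_t$ standard Gaussian, and put $\Sigma=\sum_tx_tx_t^\top$ and $\Sigma_t=\Sigma-x_tx_t^\top$. Then $\bar A=\Sigma/n$. Since $\chi>1$, almost surely the eigenvalues of $\Sigma/n$ and of all $\Sigma_t/n$ eventually lie in a fixed compact subinterval of $(0,\infty)$. This gives the norm condition in Assumption~\ref{as:design}. By the Sherman--Morrison formula,
\[
\|w_t\|^2=\gamma^2H\,\|\Sigma^{-1}x_t\|^2=\gamma^2H\,\frac{x_t^\top\Sigma_t^{-2}x_t}{(1+x_t^\top\Sigma_t^{-1}x_t)^2}.
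\]
The Hanson--Wright inequality and eigenvalue interlacing give $x_t^\top\Sigma_t^{-j}x_t=(1+o(1))\tr\Sigma^{-j}$ for $j=1,2$, uniformly in $t$. So the $\|w_t\|^2$ are asymptotically equal. By the Marchenko--Pastur law, their sum $\gamma^2H\tr\Sigma^{-1}$ tends to $(H-1)/(\chi-1)$.

Now let $p=\lfloor a\rfloor$. Corollary~\ref{cor:shape}(ii) gives $\Er(p-\beta)\ge(\beta\rho)^p/p!$, which exceeds $2\rho^a$ when $\chi$ is large. Theorem~\ref{thm:lower} then gives the lower bound.

For the upper bound, note that $\psi_t=\phi_t-\gamma\phi'_t=x_t/\sqrt H-\gamma\zeta_t$ is standard Gaussian, and that
\[
\hat A=\frac\Sigma n-\frac{\gamma\sqrt H}n\sum_tx_t\zeta_t^\top .
\]
For large $\chi$, the standard norm bounds for Gaussian matrices give w.h.p.
\[
\|\hat A-I\|\le\tfrac12,\qquad\max_t\|\phi_t\|^2\le2dH,\qquad
\frac1n\sum_t\psi_t\psi_t^\top\preceq2I,\qquad\frac1n\sum_tr_t^2\le2,\qquad\|\hat b\|\le\tfrac12 .
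\]
On this event, Theorem~\ref{thm:svrg} applies in the Euclidean norm with $\mu=1/2$ and $\Lambda=8dH$. Moreover, $\|\theta^\star\|_G^2+\mathcal H/\Lambda$ is at most an absolute constant.

Start at zero and take $K=\lfloor\beta n/(2p+1)\rfloor$. The cost is at most $(p+\beta)n$. We have $\kappa/K=O(\rho)$, with a constant depending only on $\gamma,\beta,p$. The expected error given the data is therefore $O(\rho^{p+1})$. Since $p+1>a$, Markov's inequality completes the proof for large $\chi$. \qed

\end{document}
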